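\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Worst-case Order of Scale-free Non-collaborative Linear Protocols for a Class of Neutrally Stable Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
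\maketitle

\begin{abstract}
In this paper, we determine how many states a scale-free non-collaborative linear time-invariant protocol needs, in the worst case, to synchronize identical agents with $n$ states, $m$ independent inputs and $p$ independent outputs. The agents are stabilizable, detectable and neutrally stable, and the networks are weighted directed graphs with a spanning tree. In discrete time, with $\nu=n-\max\{m,p\}$, the answer is $\lceil\nu/2\rceil+1$ if $\nu\ge2$, and $\nu$ otherwise. This is about half the order of an observer. In continuous time, for agents that are also minimum phase and have normal rank $r=\rank CB\ge1$, the answer is $n-m-p+r$. Explicit agents give the lower bounds and new designs attain them. For every $N\ge2$ and even $n$, we also construct an agent for which one static gain synchronizes all networks of at most $N$ agents, while a protocol for all networks of $N+1$ agents needs at least $n/2$ states.
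\end{abstract}

\section{Introduction}

A synchronization protocol for a multi-agent system (MAS) is called \emph{non-collaborative} if agent $i$ uses nothing but the relative measurement
\[
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j).
\]
It is called \emph{scale-free} if a single design, computed from the agent model, works on every graph with a directed spanning tree. This rules out the loss of stability in growing networks that is described in \cite{tegling}.

Static scale-free protocols are known for special agents. Tuna \cite{tuna-c,tuna-d} obtained them for neutrally stable agents with $B=I$ or $C=I$, and squared-down passive agents are treated in \cite{passive}. Liu, Saberi and Stoorvogel \cite{lss} covered much larger classes, and showed that their assumptions are close to necessary for single-input single-output (SISO) agents. Their protocols are dynamic. In discrete time, they use an observer with $n$ states. In continuous time, they use a pre-compensator with $q$ states and an observer for the compensated agent, for a total of at least $n+2q-r$ states, where $r=\rank CB$. The recent adaptive non-collaborative design in \cite{adaptive} contains the same kind of observer.

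Controller order is a classical subject for a single loop. Reduced-order observers \cite{luenberger} and the compensators of Brasch and Pearson \cite{bp} need up to $n-\max\{m,p\}$ states, and extra requirements, such as stability of the controller, can raise the order without bound \cite{smith}. A scale-free protocol has to stabilize a continuum of loops with complex gains, so these results give neither the order that it needs nor an order that suffices. We are not aware of earlier sharp bounds for it.

The objective of this paper is to find out exactly how far the orders in \cite{lss} can be lowered under the assumptions made there. We obtain three results.
\begin{enumerate}
\item In discrete time, about half of the observer can be removed, and in the worst case no more (Theorems \ref{th-lb-d} and \ref{th-ub-d}). For SISO agents with $n\ge3$, the exact worst-case order is $\lfloor n/2\rfloor+1$.
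\item In continuous time, the exact worst-case order is $n-m-p+r$ (Theorems \ref{th-lb-c} and \ref{th-ub-c}). The design in \cite{lss} is therefore worst-case optimal when $m=p=r$. Each input or output beyond $r$ saves one state.
\item In both time domains, allowing one more agent in the network can raise the required order from $0$ to at least $n/2$ (Theorem \ref{th-jump}).
\end{enumerate}
Our discrete-time design matches phases at the undamped modes and then applies a low gain. This idea appears in the phase-based synchronization method of Wang, Chen and Qiu \cite{wcq}. It is also known that an all-pass filter of order at most $h-1$ can match $h$ phases \cite{jr}. We save half of the states by leaving the moduli free, so that poles and zeros can each take care of different modes.

\subsection*{Notations and Background}

We write $\ii=\sqrt{-1}$, and $\arg$ is the principal argument. A polynomial is \emph{stable} if its roots lie in the open left half plane (continuous time) or in the open unit disc (discrete time). A rational matrix is stable if its finite poles lie there. A square matrix is \emph{neutrally stable} if its eigenvalues lie in the closure of that region and those on the boundary are semisimple. A family $(a_\xi)$, indexed by a set closed under conjugation, is \emph{conjugate symmetric} if $a_{\bar\xi}=\overline{a_\xi}$.

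We use standard facts on realizations, coprime fractions and Hermite forms \cite{kailath}. In particular, if a proper matrix has a realization with characteristic polynomial $\chi_c$, then $\chi_c$ times any of its minors is a polynomial of degree at most $\deg\chi_c$.

A weighted directed graph with weights $a_{ij}\ge0$ and $a_{ii}=0$ has the Laplacian $L=[\ell_{ij}]$, where $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. All graphs below contain a directed spanning tree, so $0$ is a simple eigenvalue of $L$. By a theorem of Dmitriev and Dynkin \cite{dd}, see also \cite{ac}, every nonzero eigenvalue of an $N\times N$ Laplacian satisfies
\begin{equation}\label{sector}
|\arg\lambda|\le\frac\pi2-\frac\pi N .
\end{equation}

\section{Problem formulation}

The MAS consists of the agents
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
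with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. Here $x_i^+$ is the derivative or the forward shift of $x_i$. Constant matrices remove redundant inputs and outputs, so we assume $\rank B=m$ and $\rank C=p$.

Agent $i$ measures $\zeta_i=\sum_j\cL_{ij}y_j$. As in \cite{lss}, $\cL=L$ in continuous time. In discrete time, $\cL=(I+D_{\rm in})^{-1}L$, where $D_{\rm in}$ is diagonal and its $i$th entry is an upper bound for $\ell_{ii}$. All agents run the same real time-invariant protocol
\begin{equation}\label{protocol}
x_{i,c}^+=A_cx_{i,c}+B_c\zeta_i,\qquad u_i=F_cx_{i,c}+G_c\zeta_i,\qquad x_{i,c}\in\R^{n_c}.
\end{equation}
We call $n_c$ its \emph{order}.

\begin{definition}
The protocol \eqref{protocol} \emph{synchronizes} a network if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial conditions. It is \emph{scale-free} if it synchronizes every network, of any size, whose graph has a directed spanning tree.
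\end{definition}

Let $G(s)=C(sI-A)^{-1}B$. The two classes of agents in \cite{lss} are the following.

\begin{assumption}[Continuous time]\label{ass-c}
The agent is stabilizable, detectable and neutrally stable. Its invariant zeros lie in the open left half plane. Its infinite zeros have order one, that is, $r=\rank CB$ equals the normal rank of $G$.
\end{assumption}

\begin{assumption}[Discrete time]\label{ass-d}
The agent is stabilizable, detectable and neutrally stable.
\end{assumption}

\begin{problem}\label{prob}
Given $n,m,p$, and also $r$ in continuous time, find the least integer $d$ such that every agent with these dimensions that satisfies Assumption \ref{ass-c}, respectively Assumption \ref{ass-d}, has a scale-free protocol of order at most $d$.
\end{problem}

Under Assumption \ref{ass-c}, $r=0$ implies that $A$ is Hurwitz and no protocol is needed. We therefore take $r\ge1$. We will show that the answers in continuous and discrete time are, respectively,
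\begin{equation}\label{answers}
\kappa=n-m-p+r
\qquad\text{and}\qquad
\Phi(\nu)=\begin{cases}\nu,&\nu\le1,\\ \lceil\nu/2\rceil+1,&\nu\ge2,\end{cases}
\end{equation}
where $\nu=n-\max\{m,p\}$. Note that $\kappa=\dim\ker C-\dim(\ker C\cap\range B)\ge0$.

Let $\chi$ and $\chi_c$ be the characteristic polynomials of $A$ and $A_c$, and put
\begin{equation}\label{Delta}
K(s)=-F_c(sI-A_c)^{-1}B_c-G_c,\qquad
\Delta(s,\lambda)=\chi(s)\chi_c(s)\det\bigl(I+\lambda G(s)K(s)\bigr).
\end{equation}
In discrete time we write $z$ for $s$. Let $\Lambda=\{\re\lambda>0\}$ in continuous time and $\Lambda=\{|1-\lambda|<1\}$ in discrete time. The following reduction is standard. We prove it in the form that the lower bounds need.

\begin{lemma}\label{lem-red}
If $\Delta(\cdot,\lambda)$ is stable for every nonzero eigenvalue $\lambda$ of $\cL$, then \eqref{protocol} synchronizes the network. If \eqref{protocol} is a minimal realization, the converse holds, even when synchronization is required only for zero initial protocol states. The nonzero eigenvalues of all admissible matrices $\cL$ together form the set $\Lambda$.
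\end{lemma}

\begin{proof}
The polynomial $\Delta(\cdot,\lambda)$ is the characteristic polynomial of
\[
A_\lambda=\begin{pmatrix}A+\lambda BG_cC&BF_c\\ \lambda B_cC&A_c\end{pmatrix}.
\]
Triangularizing $\cL$ makes the disagreement dynamics block triangular, with one diagonal block $A_\lambda$ for each nonzero eigenvalue. This proves the first claim.

For the converse, let $\cL v=\lambda v$ with $v\ne0$ and $\lambda\ne0$. Then $v$ is not constant. If $(x,x_c)$ evolves under $A_\lambda$ with $x_c(0)=0$, the real and imaginary parts of $(v_ix,v_ix_c)_i$ are network trajectories. Hence $x(t)\to0$ for every $x(0)$. Since $B$ is injective, $C$ is surjective and the protocol is minimal, $A_\lambda$ has no left or right eigenvector whose first block is zero. By the Hautus test, every eigenvalue of $A_\lambda$ is a pole of the upper left block of $(sI-A_\lambda)^{-1}$. It is therefore stable.

By Gershgorin's theorem, all nonzero eigenvalues of $\cL$ lie in $\Lambda$. If $|1-\lambda|<1$ and $N$ is large, then $1-\lambda$ is a convex combination, with positive weights, of the $N$th roots of unity. So it is an eigenvalue of a positive circulant stochastic matrix $D=[d_{ij}]$. The weights $a_{ij}=d_{ij}/d_{ii}$ for $i\ne j$, with $D_{\rm in}=\diag(\ell_{ii})$, give $\cL=I-D$. In continuous time, use positive multiples of $I-D$.
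\end{proof}

\begin{remark}\label{rem-min}
Passing to a minimal realization of a protocol does not raise its order or change its response from the zero state. In all lower bounds, we may thus assume that $\Delta(\cdot,\lambda)$ is stable for the relevant values of $\lambda$. We do not assume that the protocol itself is stable.
\end{remark}

\section{Necessary conditions on the protocol order}

We begin with the two worst-case lower bounds.

\begin{theorem}[Continuous-time MAS]\label{th-lb-c}
Let $1\le r\le\min\{m,p\}$ and $\kappa=n-m-p+r\ge0$. There is a controllable and observable agent with these dimensions that satisfies Assumption \ref{ass-c} and for which every scale-free protocol has $n_c\ge\kappa$.
\end{theorem}

\begin{proof}
Put $a=4n^2$, and let the agent be a minimal realization of $G=P\Gamma Q$, where
\begin{gather*}
P=\diag\bigl((1,s,\dots,s^{p-r})\T,I_{r-1}\bigr),\qquad
Q=\diag\bigl((1,s,\dots,s^{m-r}),I_{r-1}\bigr),\\
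\Gamma=\diag\Bigl(\frac{(s+a)^\kappa}{s(s+1)^{n-r}},\ \frac1sI_{r-1}\Bigr).
\end{gather*}
Since $\kappa+(p-r)+(m-r)=n-r$, the limit $CB=\lim_{s\to\infty}sG$ exists and has rank $r$. The matrices $P$ and $Q$ have constant one-sided inverses $P^+$ and $Q^+$, so $G$ has the same finite poles and zeros as $\Gamma$. Thus $\chi=s^r(s+1)^{n-r}$, the eigenvalue $0$ is semisimple, and all zeros equal $-a$. The rows of $G$ are linearly independent over $\R$, and so are its columns. Hence the agent has all the stated properties.

Consider a scale-free protocol and write
\[
\Delta(s,\lambda)=\chi\chi_c\det(I_r+\lambda\Gamma QKP)=\sum_{j=0}^r\Delta_j(s)\lambda^j .
\]
Then $\Delta_0=\chi\chi_c$ and $\Delta_r=(s+a)^\kappa e$, where $e=\chi_c\det(QKP)$. By the Cauchy--Binet formula, $e$ is a polynomial with
\begin{equation}\label{dege}
\deg e\le n_c+(m-r)+(p-r)=n_c+n-r-\kappa .
\end{equation}
Letting $\lambda\downarrow0$ shows that $\Delta_0$ has no root with $\re s>0$. For $\re s>0$, the eigenvalues $\tau_1(s),\dots,\tau_r(s)$ of $\Gamma QKP$ satisfy $1+\lambda\tau_j\ne0$ for all $\lambda\in\Lambda$. Therefore $\re\tau_j(s)\ge0$.

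We first show that $\Delta_r\not\equiv0$. On a small right half disc at $0$, each nonzero branch $\tau_j$ has a Puiseux expansion $cs^{-b}(1+o(1))$ with $c\ne0$. Its real part is nonnegative, so $b\le1$. Hence $\Delta_j/\Delta_0=O(|s|^{-j})$. As $s^r$ divides $\Delta_0$, we get $\Delta_j(0)=0$ for $j<r$, and so $\Delta_r(0)=\Delta(0,1)\ne0$. Hurwitz's theorem, applied to $\lambda^{-r}\Delta$ as $\lambda\to+\infty$, now shows that $\Delta_r$ has no root with $\re s>0$.

On the open right half plane we have $\prod_j\tau_j=\Delta_r/\Delta_0\ne0$. Counting roots with multiplicity,
\begin{equation}\label{phase}
\sum_{\Delta_0(w)=0}\arg(s-w)-\sum_{\Delta_r(w)=0}\arg(s-w)=-\sum_{j=1}^r\arg\tau_j(s)\le\frac{r\pi}2 .
\end{equation}
Indeed, the two sides of the equality are continuous, agree modulo $\pi$, and vanish for real $s>0$.

Let $\im s=2n$ and $\re s\downarrow0$. The roots of $\chi_c$ are closed under conjugation, so their total contribution to the first sum is nonnegative. Each root of $e$ contributes less than $\pi/2$ to the second sum. From \eqref{dege} and \eqref{phase},
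\[
(n-r)\arctan(2n)\le\kappa\arctan\frac1{2n}+(n_c+n-r-\kappa)\frac\pi2 .
\]
This says that $(\kappa-n_c)\pi/2\le(n-r+\kappa)\arctan\frac1{2n}<1$. Hence $n_c\ge\kappa$.
\end{proof}

\begin{remark}
For this agent, a small static gain $K=\eps Q^+P^+$ synchronizes all networks, of any size, with $\ell_{ii}\le\bar d$ for a given $\bar d$. The roots of $\Delta$ near $0$ are then $-\eps\lambda$ and $-\eps\lambda a^\kappa+O(\eps^2|\lambda|^2)$, and Gershgorin's theorem gives $|\lambda|^2\le2\bar d\re\lambda$. All $\kappa$ states are needed only because no such bound is known.
\end{remark}

\begin{theorem}[Discrete-time MAS]\label{th-lb-d}
Let $1\le m,p\le n$ and $\nu=n-\max\{m,p\}$. There is a controllable and observable agent with these dimensions that satisfies Assumption \ref{ass-d} and for which every scale-free protocol has $n_c\ge\Phi(\nu)$.
\end{theorem}

\begin{proof}
Let $\cZ$ be a set of $h=\nu+1$ points of the unit circle, closed under conjugation, and let $(\rho_\xi)_{\xi\in\cZ}$ be nonzero and conjugate symmetric. Both are chosen below. Take a minimal realization $(A_0,b_0,c_0)$ of
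\begin{equation}\label{gdisc}
g(z)=\sum_{\xi\in\cZ}\frac{\rho_\xi\,\xi}{z-\xi},
\end{equation}
and put
\[
A=\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix},\qquad
B=\begin{pmatrix}b_0e_1\T\\B_1\end{pmatrix},\qquad
C=\begin{pmatrix}e_1c_0&C_1\end{pmatrix}.
\]
Here $e_1$ is the first unit vector, and $A_1$ is diagonal with $\max\{m,p\}-1$ distinct entries in $(-1,1)$. For generic $B_1$ and $C_1$, the agent is minimal, $\rank B=m$ and $\rank C=p$. Its transfer matrix is $G=g\,e_1e_1\T+G_1$, with $G_1$ stable.

Consider a scale-free protocol, and let $k_{11}$ be the $(1,1)$ entry of $K$. Letting $\lambda\to0$ shows that the roots of $\chi_c$ lie in the closed unit disc. We claim that, for $\xi\in\cZ$,
\begin{equation}\label{local}
\rho_\xi k_{11}(\xi)>0\quad\text{if }\chi_c(\xi)\ne0,\qquad\qquad
(\chi_ck_{11})(\xi)=0\quad\text{if }\chi_c(\xi)=0 .
\end{equation}
In the first case, $\xi$ is a simple root of $\Delta(\cdot,0)$. It continues analytically as
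\[
z(\lambda)=\xi\bigl(1-\rho_\xi k_{11}(\xi)\lambda+O(\lambda^2)\bigr).
\]
Since $|z(\lambda)|<1$ for small $\lambda\in\Lambda$, the series $1-z(\lambda)/\xi$ has a first nonzero term $c\lambda^j$, and $\re(ce^{\ii j\theta})\ge0$ for all $|\theta|<\pi/2$. This forces $j=1$ and $c>0$.

For the second case, note that $-1/\lambda$ ranges over the half plane $\{\re\tau<-1/2\}$. So for $|z|>1$ all eigenvalues of $GK$ have real part at least $-1/2$, and $\re\tr(GK)\ge-p/2$. The poles of $\tr(GK)$ on the circle are therefore simple. In the identity
\[
\chi_c\tr(GK)=g\,\chi_ck_{11}+\tr(G_1\chi_cK),
\]
the left side and the last term are then analytic at $\xi$, while $g$ has a pole there. This proves \eqref{local}.

For $\nu=0$, take $\cZ=\{1\}$; there is nothing to prove. For $\nu=1$, take $\cZ=\{\pm\ii\}$ and $\rho_\ii=\ii$. Then \eqref{local} excludes a constant real $K$.

Now let $h\ge3$ and $d=\lfloor h/2\rfloor=\Phi(\nu)-1$. Let $\cZ$ be the set of $h$th roots of unity, and take
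\[
\rho_\xi=\frac{\xi^{d+1}}{\tau_\xi},\qquad
\tau_\xi=\begin{cases}1,&\xi=\pm1,\\-\ii\xi,&\im\xi>0,\\ \ii\xi,&\im\xi<0.\end{cases}
\]
Suppose that $n_c\le d$. Put $q=z^{d-n_c}\chi_c$ and $\alpha=qk_{11}$, a polynomial of degree at most $d$. Define the real rational function
\[
H(w)=w^{h-2d}q(w)\cdot\frac{w^d\alpha(1/w)}{1-w^h}.
\]
By \eqref{local}, the second factor is analytic at every root of the first. So $H$ vanishes at all roots of $w^{h-2d}q(w)$, with at least their multiplicities. In particular, $H$ has at least $h-d\ge2$ zeros in the closed unit disc.

The numerator of $H$ has degree at most $h$. Hence
\[
H(w)=H(0)+\sum_{\xi\in\cZ}\frac{c_\xi w}{1-\xi w},\qquad
c_\xi=\frac1h\,\xi^{d+1}\alpha(\xi)q(\bar\xi).
\]
If $q(\xi)=0$, then $c_\xi=0$. Otherwise $c_\xi/\tau_\xi=|q(\xi)|^2\rho_\xi k_{11}(\xi)/h>0$. Combining the terms for $\xi=e^{\pm\ii\theta}$, $0<\theta<\pi$, gives
\begin{equation}\label{typreal}
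H(w)=H(0)+\frac{a_+w}{1-w}+\frac{a_-w}{1+w}+\sum_\theta\frac{b_\theta w}{1-2w\cos\theta+w^2},
\qquad a_\pm,b_\theta\ge0,
\end{equation}
with $a_-=0$ if $h$ is odd. The coefficient belonging to $\xi\in\cZ$ vanishes exactly when $q(\xi)=0$.

The summands in \eqref{typreal} are typically real functions in the sense of Rogosinski \cite{rogosinski}. Explicitly,
\[
\im\frac{w}{1\mp w}=\frac{\im w}{|1\mp w|^2},\qquad
\im\frac{w}{1-2w\cos\theta+w^2}=\frac{(1-|w|^2)\im w}{|1-2w\cos\theta+w^2|^2}.
\]
Their derivatives are $1/(1\mp w)^2$ and $(1-w^2)/(1-2w\cos\theta+w^2)^2$.

If $a_++a_->0$, it follows that $H$ has no nonreal zero in the closed disc, and that $H'>0$ on $[-1,1]$ apart from possible poles at the endpoints. Thus $H$ has at most one zero in the closed disc, counted with multiplicity. This is a contradiction.

If $a_+=a_-=0$, then $q(1)=0$ and so $H(1)=0$. Some $b_\theta$ is positive, because $\deg q<h$. Hence \eqref{typreal} gives $H(-1)<H(0)<H(1)=0$. But $H(0)=0$ when $h$ is odd. When $h$ is even, $q(-1)=0$ and so $H(-1)=0$. This is again a contradiction, and we conclude that $n_c\ge d+1$.
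\end{proof}

The next theorem shows that a large order can be forced by one additional agent, at any network size.

\begin{theorem}[One more agent]\label{th-jump}
Let $N\ge2$ and $n=2k\ge2$. In each time domain, there is a SISO agent of dimension $n$, satisfying Assumption \ref{ass-c} or \ref{ass-d} respectively, such that:
\begin{enumerate}
\item One static protocol synchronizes all networks of at most $N$ agents.
\item Every protocol \eqref{protocol} that synchronizes all weighted directed cycles of $N+1$ agents has $n_c\ge n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\pi/(N+1)<\varphi<\pi/N$, and put $\varphi_l=(-1)^{k-l+1}\varphi$ for $l=1,\dots,k$.

In discrete time, choose $s_l=e^{\ii\theta_l}$ with $0<\theta_1<\dots<\theta_k<\pi$. Take a minimal realization of \eqref{gdisc} with poles $s_l,\bar s_l$ and coefficient $\rho_l=e^{\ii\varphi_l}$ at $s_l$. For $K=\eps$, the roots of $\Delta$ are $\xi(1-\eps\lambda\rho_\xi+O(\eps^2|\lambda|^2))$. On networks of at most $N$ agents, we have $|\lambda|<2$, and \eqref{sector} gives $\re(\lambda\rho_\xi)\ge|\lambda|\sin(\pi/N-\varphi)$. So one small $\eps>0$ works for all of them.

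In continuous time, define $0<\omega_1<\dots<\omega_k$ by $(n-1)\arctan\omega_l=(l-\frac12)\pi+\varphi_l$. Take a minimal realization of
\[
g(s)=\frac{(s+1)^{n-1}}{\prod_l(s^2+\omega_l^2)} .
\]
The residue $\rho_l$ at $s_l=\ii\omega_l$ has argument $\varphi_l$. For $K=1$, the polynomial $\Delta=\chi+\lambda(s+1)^{n-1}$ is therefore stable for small $\lambda>0$. If $\omega\ge0$ is not a pole frequency and exceeds exactly $l$ of them, then
\[
\arg g(\ii\omega)=(n-1)\arctan\omega-l\pi\in\left[-\tfrac\pi2-\varphi,\tfrac\pi2+\varphi\right].
\]
Hence $\Delta$ has no imaginary root for any nonzero $\lambda$ in the sector \eqref{sector}. That set is connected, so $\Delta$ is stable on all of it. This proves the first claim.

We prove the second claim in both time domains at once. Cycles with equal weights have the eigenvalues $\lambda=te^{\pm\ii\psi}$, where $\psi=\pi/2-\pi/(N+1)$ and $t>0$ is arbitrarily small. Write $K=\alpha/\chi_c$, so that $\Delta=\chi\chi_c+\lambda(\chi g)\alpha$. Stability requires $\alpha(s_l)\ne0$.

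Let $j$ be the multiplicity of $s_l$ as a root of $\chi\chi_c$. To leading order, the nearby roots of $\Delta$ are $s_l$ plus the $j$th roots of $c\lambda$, for some $c\ne0$. If $j\ge3$, one of them is unstable. If $j=2$, both must leave $s_l$ tangentially to the stability boundary. This fixes $\arg\lambda$, so it cannot hold for both signs of $\psi$. Thus $j=1$, and stability gives $\re(e^{\pm\ii\psi}\rho_lK(s_l))\ge0$. Equivalently,
\[
|\arg(\rho_lK(s_l))|\le\frac\pi{N+1}.
\]
It follows that $\im K(s_l)$ is nonzero and has the sign of $-\varphi_l$.

On the stability boundary, $|\chi_c|^2\im K=\im(\alpha\overline{\chi_c})$ has the form $\omega f(\omega^2)$, respectively $\sin\theta\,f(\cos\theta)$, for a real polynomial $f$ of degree at most $n_c-1$. This polynomial takes nonzero values of alternating signs at $k$ points. Hence $n_c\ge k$.
\end{proof}

\section{Protocol design of optimal worst-case order: Continuous-time case}

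Let Assumption \ref{ass-c} hold. Restricting the agent to its controllable subspace preserves $\rank B$ and lowers $\rank C$ by at most the number of states removed. The dual statement holds for removing the unobservable subspace. Neither step increases $\kappa$, and the removed modes contribute only a fixed stable factor to $\Delta$. After discarding redundant inputs and outputs, we may therefore assume that the agent is minimal.

The design has three steps. We reduce $G$ to a square core, choose a triangular loop gain for the core, and realize that gain with few states.

\medskip\noindent\textbf{Step I: Reduction to a square core}

Let $P(s)$, of size $p\times r$, be a minimal polynomial basis \cite{forney} of the column space of $G$, with column degrees $\beta_1\le\dots\le\beta_r$. This means that $P(s)$ is injective for every $s\in\C$ and that $\lim_{s\to\infty}PS_\beta^{-1}$ is injective, where $S_\beta=\diag(s^{\beta_j})$. Likewise, let $Q(s)$, of size $r\times m$, be a minimal basis of the row space, with row degrees $\gamma_j$ and $S_\gamma=\diag(s^{\gamma_j})$. Write $|\beta|=\sum\beta_j$ and $|\gamma|=\sum\gamma_j$.

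Then $G=P\Gamma Q$ for a nonsingular rational $r\times r$ matrix $\Gamma$. Since $P$ and $Q$ have polynomial one-sided inverses, $\Gamma$ has the same finite pole and zero structure as $G$. Moreover,
\[
sG=(PS_\beta^{-1})\,(sS_\beta\Gamma S_\gamma)\,(S_\gamma^{-1}Q)\longrightarrow CB\qquad(s\to\infty).
\]
The outer factors have proper one-sided inverses and $\rank CB=r$. Hence
\begin{equation}\label{biproper}
sS_\beta\Gamma S_\gamma\ \text{ has a finite nonsingular limit at infinity.}
\end{equation}

Take a left coprime polynomial fraction $\Gamma=T^{-1}Y$ in which $T$ is upper triangular with monic diagonal entries $d_1,\dots,d_r$ (Hermite form). Then $\prod_jd_j=\chi$, and $\det Y$ is stable because the agent is minimum phase. By \eqref{biproper},
\begin{equation}\label{degY}
\deg\det Y=n-r-|\beta|-|\gamma| .
\end{equation}
A B\'ezout identity $TX_1+YX_2=I$ gives $T^{-1}=X_1+\Gamma X_2$. By neutral stability, the entries of $T^{-1}$ thus have at most simple poles on the imaginary axis. Its diagonal entries are $1/d_j$, so the imaginary roots of each $d_j$ are simple.

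\medskip\noindent\textbf{Step II: Choice of the loop gain}

Let $W$ be the strictly proper part of $T^{-1}T'$, where $T'=dT/ds$. It is upper triangular with diagonal entries $d_j'/d_j$, and $TW$ is polynomial. Put
\[
X=\Gamma^{-1}W=Y^{-1}(TW).
\]
The strictly proper part of $X$ is stable and has McMillan degree at most $\deg\det Y$. Next,
\[
S_\gamma^{-1}XS_\beta^{-1}=(sS_\beta\Gamma S_\gamma)^{-1}\,(sS_\beta WS_\beta^{-1}).
\]
The last factor is proper, because its nonzero entries are $s^{1+\beta_i-\beta_j}W_{ij}$ with $i\le j$. By \eqref{biproper}, the polynomial part of $X_{ij}$ therefore has degree at most $\gamma_i+\beta_j$.

Define the block diagonal matrices
\[
\hat P=\diag\bigl((1,s,\dots,s^{\beta_j})\T\bigr),\qquad
\hat Q=\diag\bigl((1,s,\dots,s^{\gamma_j})\bigr).
\]
By the degree bound, the polynomial part of $X$ equals $\hat QK_1\hat P$ for a constant $K_1$. The strictly proper part can be factored through $\hat Q$ and $\hat P$ by using their constant one-sided inverses. We obtain
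\begin{equation}\label{Khat}
X=\hat Q\hat K\hat P,
\end{equation}
where $\hat K$ is proper, stable, and of McMillan degree at most $\deg\det Y$.

\medskip\noindent\textbf{Step III: Design of a pre-compensator and a post-compensator}

The following lemma is a polynomial form of the reduced-order observer \cite{luenberger}. Related compensators are used for squaring down in \cite{ss}.

\begin{lemma}\label{lem-UV}
There are proper stable matrices $U$ and $V$ with $UP=\hat P$ and $QV=\hat Q$. Their McMillan degrees are at most $|\beta|+r-p$ and $|\gamma|+r-m$, respectively.
\end{lemma}

\begin{proof}
Write $P=C_1\hat P$ with $C_1$ constant. The agent is controllable and $\rank C=p$, so the rows of $G$ are independent over $\R$. Hence $\rank C_1=p$. Complete $C_1$ to a nonsingular matrix $\binom{C_1}{C_2}$ with inverse $(R_1\ R_2)$. Then $R_2$ has $|\beta|+r-p$ columns, and $\hat P=R_1P+R_2P_2$ with $P_2=C_2\hat P$.

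Let the constant matrices $E$ and $F$ delete the last and the first entry, respectively, of each block of size $\beta_j+1$. Then
\[
\ker(sE-F)=\range\hat P(s)\quad(s\in\C),\qquad
\ker E=\range\lim_{s\to\infty}\hat PS_\beta^{-1}.
\]
Because $P$ is a minimal basis, $C_1$ is injective on each of these spaces. Since $\range R_2=\ker C_1$, the matrices $ER_2$ and $(sE-F)R_2$ are injective for all $s$.

Choose a nonsingular $\binom{J_1}{J_2}$ with $J_1ER_2=I$ and $J_2ER_2=0$. By the Hautus test, $(J_2FR_2,J_1FR_2)$ is observable. So there is a matrix $J=J_1+HJ_2$ for which $A_o=JFR_2$ is Hurwitz. From $J(sE-F)\hat P=0$ we get $(sI-A_o)P_2=-J(sE-F)R_1P$. Thus
\[
U=R_1-R_2(sI-A_o)^{-1}J(sE-F)R_1
\]
satisfies $UP=\hat P$. It is proper and has a realization with state matrix $A_o$. If $R_2$ is empty, take $U=R_1$. Transposition gives $V$.
\end{proof}

\begin{tcolorbox}[colback=white]
The protocol is a minimal realization of
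\begin{equation}\label{prot-c}
u_i=-V(s)\hat K(s)U(s)\,\zeta_i,
\end{equation}
with $\hat K$ from \eqref{Khat} and $U,V$ from Lemma \ref{lem-UV}.
\end{tcolorbox}

\begin{theorem}\label{th-ub-c}
Consider a continuous-time MAS \eqref{agent} that satisfies Assumption \ref{ass-c} with $r\ge1$. The protocol \eqref{prot-c} is stable and scale-free, and its order is at most $\kappa=n-m-p+r$. Together with Theorem \ref{th-lb-c}, this shows that $\kappa$ solves Problem \ref{prob}.
\end{theorem}

\begin{proof}
All three factors are proper and stable. By \eqref{degY} and Lemma \ref{lem-UV}, the order is at most
\[
(|\gamma|+r-m)+(n-r-|\beta|-|\gamma|)+(|\beta|+r-p)=\kappa .
\]
For $K=V\hat KU$ we have $\Gamma QKP=\Gamma X=W$. Therefore
\[
\Delta(s,\lambda)=\chi\chi_c\det(I+\lambda W)=\chi_c\prod_{j=1}^r(d_j+\lambda d_j').
\]
Let $\re s\ge0$ and $\re\lambda>0$. If $d_j(s)=0$, then $s$ is a simple imaginary root, and $\lambda d_j'(s)\ne0$. Otherwise,
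\[
\re\frac{d_j'(s)}{d_j(s)}=\sum_{d_j(w)=0}\re\frac1{s-w}\ge0>\re\Bigl(-\frac1\lambda\Bigr).
\]
So every factor is stable, and Lemma \ref{lem-red} applies.
\end{proof}

\begin{remark}
In particular, under Assumption \ref{ass-c} a static scale-free protocol exists whenever $\ker C\subseteq\range B$. For left or right invertible agents, $\kappa$ equals the reduced-observer order $n-\max\{m,p\}$. For all other agents it is smaller.
\end{remark}

\section{Protocol design of optimal worst-case order: Discrete-time case}

Let Assumption \ref{ass-d} hold. Transposing the agent and the protocol leaves $\Delta$ unchanged, so we may assume $p\ge m$. Then $\nu=n-p$. Put $d=\Phi(\nu)$.

Let $\Sigma$ be the set of eigenvalues of $A$ on the unit circle. If it is empty, $K=0$ works, so assume that it is not. For $\xi\in\Sigma$ of multiplicity $n_\xi$, let the columns of $V_\xi$ and the rows of $W_\xi$ be bases of right and left eigenvectors. We choose them conjugate symmetric, with $W_\xi V_\xi=I$. Put $B_\xi=W_\xi B$ and $C_\xi=CV_\xi$. By stabilizability and detectability, $B_\xi$ is surjective and $C_\xi$ is injective. The residue of $G$ at $\xi$ is $C_\xi B_\xi$.

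We need two lemmas. The first is a low-gain argument of the kind used in \cite{wcq}, made uniform over $\Lambda$.

\begin{lemma}\label{lem-low}
Let $\tilde K$ be real, proper and stable. Suppose that, for each $\xi\in\Sigma$, the matrix $M_\xi=\xi^{-1}B_\xi\tilde K(\xi)C_\xi$ has $n_\xi$ distinct positive eigenvalues. Then a minimal realization of $K=\eps\tilde K$ is scale-free for all small $\eps>0$.
\end{lemma}

\begin{proof}
Put $\mu=\eps\lambda$, so that $|\mu|<2\eps$. For small $\eps$, the roots of $\Delta$ are close to those of $\chi\chi_c$. Only the $n_\xi$ roots near each $\xi\in\Sigma$ need attention.

Substitute $z=\xi(1-\mu x)$. The function $\det(I+\mu G(z)\tilde K(z))$ extends analytically to $\mu=0$, $x\ne0$, where it equals $\det(I-M_\xi/x)$. By the implicit function theorem, the $n_\xi$ roots are $z=\xi(1-\mu x_j+O(\mu^2))$, where the $x_j$ are the eigenvalues of $M_\xi$. On $\Lambda$ we have $2\re\lambda>|\lambda|^2$. Hence, for a constant $c$ independent of $\lambda$ and $\eps$,
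\[
|z|^2\le1-2\eps x_j\re\lambda+c\eps^2|\lambda|^2<1-\eps|\lambda|^2(x_j-c\eps).
\]
This is less than $1$ for small $\eps$, and Lemma \ref{lem-red} applies.
\end{proof}

The second lemma is the source of the factor $1/2$. It places one root near each interpolation point. The choice of a single sign makes at least half of these roots usable as stable poles, and the others become zeros.

\begin{lemma}\label{lem-ray}
Let $\cZ$ be a set of $h\ge1$ points of the unit circle, closed under conjugation. Let $(a_\xi)$ and $(u_\xi)$ be conjugate symmetric, with $u_\xi\ne0$. Let $1\le k\le\lceil h/2\rceil+1$ and $t_0>0$. Then there are real polynomials $\alpha,\sigma$ and numbers $t_\xi=t_{\bar\xi}>t_0$ such that $\deg\alpha\le h+1-k$, $\deg\sigma=k$, the roots of $\sigma$ lie outside the closed unit disc, and
\[
\frac{\alpha(\xi)}{\sigma(1/\xi)}=a_\xi+t_\xi u_\xi\qquad(\xi\in\cZ).
\]
\end{lemma}

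\begin{proof}
Let $\psi=\prod_{\xi\in\cZ}(z-\xi)$, and let $u$ be the real polynomial of degree less than $h$ with $u(\xi)=u_\xi$. Choose a real $b>1$ such that all the numbers
\[
c_\xi=\frac{u_\xi}{\xi(\xi-b)\psi'(\xi)}
\]
have nonzero real part. For real $\xi$ this is automatic. Each nonreal $\xi$ excludes at most one value of $b$.

For small real $\delta\ne0$, the polynomial $F=(z-b)\psi+\delta u$ has $h+1$ simple roots. One is real and close to $b$. The others are $\xi(1-\delta c_\xi+O(\delta^2))$, and each of these lies outside the closed disc for exactly one sign of $\delta$. For a suitable sign, $F$ thus has at least $\lceil h/2\rceil+1$ roots outside the closed disc. These roots are closed under conjugation and include a real one. So we can select exactly $k$ of them, closed under conjugation.

Let $\sigma_0$ be the monic polynomial with the selected roots, and put $\alpha_0=F/(\delta\sigma_0)$. These polynomials are real and coprime, have degrees $k$ and $h+1-k$, and satisfy $\alpha_0(\xi)\sigma_0(\xi)=u_\xi$.

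For real polynomials $\alpha,\sigma$ of degrees at most $h+1-k$ and $k$, and for $\eta\in\R$, consider the equations
\begin{equation}\label{ift}
\alpha(\xi)\sigma(\xi)-\eta\,a_\xi|\sigma(\xi)|^2=u_\xi\qquad(\xi\in\cZ).
\end{equation}
They take values in the real vector space of conjugate symmetric families, and they hold at $(\alpha_0,\sigma_0,0)$. By coprimeness, the map $(\dot\alpha,\dot\sigma)\mapsto\dot\alpha\sigma_0+\alpha_0\dot\sigma$ is onto the real polynomials of degree at most $h+1$. So the derivative of \eqref{ift} with respect to $(\alpha,\sigma)$ is surjective. For small $\eta>0$ there is therefore a solution $(\alpha_\eta,\sigma_\eta)$, which tends to $(\alpha_0,\sigma_0)$ as $\eta\downarrow0$.

Dividing \eqref{ift} by $\eta|\sigma_\eta(\xi)|^2$ gives
\[
\frac{\alpha_\eta(\xi)/\eta}{\sigma_\eta(1/\xi)}=a_\xi+\frac{u_\xi}{\eta|\sigma_\eta(\xi)|^2}.
\]
For small $\eta$, the polynomials $\alpha=\alpha_\eta/\eta$ and $\sigma=\sigma_\eta$ have all the required properties.
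\end{proof}

\medskip\noindent\textbf{Step I: Reduction to a single observability chain}

Let $\mathcal X_0\subseteq\R^n$ be the spectral subspace of $A$ for $\Sigma$, and put
\[
\cN_j=\{x\in\mathcal X_0:\ CA^lx=0\text{ for }0\le l\le j\},\qquad c=\dim\cN_d .
\]

\begin{lemma}\label{lem-chain}
If $c\ge1$, then $c\le d-2$ and $\cN_d$ has a basis $\phi,A\phi,\dots,A^{c-1}\phi$. Moreover, the set $\cZ=\{\xi\in\Sigma:W_\xi\phi\ne0\}$ has $h\ge2c+3$ elements.
\end{lemma}

\begin{proof}
Let $e_j=\dim\cN_{j-1}-\dim\cN_j$. The matrix $A$ induces an injection $\cN_j/\cN_{j+1}\to\cN_{j-1}/\cN_j$, so $e_j$ is nonincreasing. By detectability, $\cN_j=0$ for large $j$. Hence $e_j\ge1$ whenever $\cN_{j-1}\ne0$, and
\[
d+c\le e_1+\dots+e_d+c=\dim\cN_0\le\nu .
\]
In particular $\Phi(\nu)<\nu$. By \eqref{answers}, this implies $d=\lceil\nu/2\rceil+1$, and so $\nu\le2d-2$. The displayed inequality now gives $c\le d-2$ and $e_d=1$.

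Consequently $e_{d+1}=\dots=e_{d+c}=1$. So $\cN_{d+c}=0$, and $\cN_{d+c-1}$ is spanned by one vector $\phi$. Since $CA^l\phi=0$ for $l<d+c$ and $CA^{d+c}\phi\ne0$, the vectors $\phi,\dots,A^{d+c}\phi$ are independent. The first $c$ of them lie in $\cN_d$. All of them are combinations of the $h$ eigenvectors $V_\xi W_\xi\phi$, so $h\ge d+c+1\ge2c+3$.
\end{proof}

If $c=0$, we put $\cZ=\emptyset$. Otherwise we write $\phi_\xi=W_\xi\phi$.

\medskip\noindent\textbf{Step II: Reduction of each eigenvalue to one ray}

As in \cite{bp}, we first use a static gain to obtain controllability from one input. Choose real $K_0\in\R^{m\times p}$ and $v\in\R^m$ such that all the pairs
\[
(X_\xi,b_\xi)=(\xi^{-1}B_\xi K_0C_\xi,\ \xi^{-1}B_\xi v),\qquad\xi\in\Sigma,
\]
are controllable. For a fixed $\xi$, complex choices of $K_0$ and $v$ produce every possible pair. So each controllability determinant is a nonzero polynomial in $(K_0,v)$, and a generic real choice works.

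For a row vector $f$,
\[
\det(xI-X_\xi-b_\xi f)=\det(xI-X_\xi)-f\operatorname{adj}(xI-X_\xi)b_\xi .
\]
By controllability, $f\mapsto f\operatorname{adj}(xI-X_\xi)b_\xi$ is a linear bijection onto the polynomials of degree less than $n_\xi$. Let $\pi_\xi$ be monic of degree $n_\xi-1$, with distinct positive roots. Then there are unique rows $f_\xi^0$ and $f_\xi^1$ such that, for every $t$,
\begin{equation}\label{place}
\det\bigl(xI-X_\xi-b_\xi(f_\xi^0+tf_\xi^1)\bigr)=(x-t)\pi_\xi(x).
\end{equation}
Here $f_\xi^1$ is the preimage of $\pi_\xi$ under the bijection. The admissible $\pi_\xi$ form a nonempty open set of real monic polynomials, so they span all polynomials of degree less than $n_\xi$. We can therefore choose $\pi_\xi=\pi_{\bar\xi}$ such that $f_\xi^1\phi_\xi\ne0$ for all $\xi\in\cZ$. The families $(f_\xi^0)$ and $(f_\xi^1)$ are conjugate symmetric. Let $t_0>0$ exceed all roots of all $\pi_\xi$.

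\medskip\noindent\textbf{Step III: Design of the filter}

We now choose a real stable polynomial $q$ of degree $d$ and numbers $t_\xi=t_{\bar\xi}>t_0$. With $f_\xi=f_\xi^0+t_\xi f_\xi^1$, we require that the real linear functional
\[
\ell(x)=\sum_{\xi\in\Sigma}q(\xi)f_\xi W_\xi x
\]
vanishes on $\cN_d$. For $\xi\notin\cZ$, set $t_\xi=t_0+1$. If $c=0$, take $q=z^d$.

If $c\ge1$, let $\psi=\prod_{\xi\in\cZ}(z-\xi)$, and apply Lemma \ref{lem-ray} with
\[
k=c+2,\qquad a_\xi=\xi^d\psi'(\xi)f_\xi^0\phi_\xi,\qquad u_\xi=\xi^d\psi'(\xi)f_\xi^1\phi_\xi .
\]
Lemma \ref{lem-chain} guarantees $k\le\lceil h/2\rceil+1$ and $k\le d$. The polynomial $q(z)=z^d\sigma(1/z)$ is then stable of degree $d$, and $q(\xi)f_\xi\phi_\xi=\alpha(\xi)/\psi'(\xi)$ on $\cZ$. For $0\le j<c$, we obtain
\[
\ell(A^j\phi)=\sum_{\xi\in\cZ}\frac{\xi^j\alpha(\xi)}{\psi'(\xi)}=0 .
\]
Indeed, this is the sum of the residues of $z^j\alpha/\psi$, and $\deg(z^j\alpha)\le(c-1)+(h-1-c)=h-2$.

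In both cases $\ell$ vanishes on $\cN_d$. So there are real rows $R_0,\dots,R_d$ with $\ell=\sum_jR_jCA^j$ on $\mathcal X_0$. Put $R(z)=\sum_jR_jz^j$. Extending this identity to complex vectors and applying it to $V_\xi$ gives
\begin{equation}\label{match}
R(\xi)C_\xi=q(\xi)f_\xi\qquad(\xi\in\Sigma).
\end{equation}

\begin{tcolorbox}[colback=white]
The protocol is a minimal realization of
\begin{equation}\label{prot-d}
u_i=-\eps\Bigl(K_0+v\,\frac{R(z)}{q(z)}\Bigr)\zeta_i,
\end{equation}
with $K_0,v$ from Step II, $q,R$ from Step III, and a small $\eps>0$.
\end{tcolorbox}

\begin{theorem}\label{th-ub-d}
Consider a discrete-time MAS \eqref{agent} that satisfies Assumption \ref{ass-d}. There is an $\eps^*>0$, independent of the network, such that for $0<\eps\le\eps^*$ the protocol \eqref{prot-d} is stable and scale-free, and has order at most $\Phi(\nu)$. (If $m>p$, the design is applied to the transposed agent and then transposed.) Together with Theorem \ref{th-lb-d}, this shows that $\Phi(\nu)$ solves Problem \ref{prob}.
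\end{theorem}

\begin{proof}
The row $R/q$ is proper and has one output. Its observer canonical form has $d$ states and is stable. For $\tilde K=K_0+vR/q$, equation \eqref{match} gives
\[
\xi^{-1}B_\xi\tilde K(\xi)C_\xi=X_\xi+b_\xi f_\xi .
\]
By \eqref{place} and $t_\xi>t_0$, the eigenvalues of this matrix are distinct and positive. Lemma \ref{lem-low} completes the proof.
\end{proof}

\section{Numerical Examples}

We return to the two agents simulated in \cite{lss}. For each, a protocol of least order can be checked by hand for all graphs at once.

\subsection{Continuous-time MAS}

Let
\[
A=\begin{pmatrix}0&1&1\\-1&0&1\\0&0&0\end{pmatrix},\qquad B=I,\qquad
C=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.
\]
The protocol in \cite{lss} has four states. Here $\kappa=3-3-2+2=0$, in agreement with the result of \cite{tuna-c} for $B=I$. The static protocol
\[
u_i=-\begin{pmatrix}3&0\\-1&0\\1&0\end{pmatrix}\zeta_i
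\]
gives $\Delta=s^3+s+\lambda(3s^2+1)=\chi+\lambda\chi'$. As in the proof of Theorem \ref{th-ub-c}, this polynomial is stable whenever $\re\lambda>0$.

\subsection{Discrete-time MAS}

The discrete-time agent of \cite{lss} has $G(z)=(z+1)/((z-1)(z^2+1))$, and the protocol given there has three states. Consider instead
\[
u_i(t)=-\tfrac14\,\zeta_i(t-1).
\]
Then
\[
4GK=\frac1{z-1}+\frac12\cdot\frac{\ii}{z-\ii}+\frac12\cdot\frac{-\ii}{z+\ii}-\frac1z .
\]
For $|z|\ge1=|\xi|$ and $z\ne\xi$, we have $\re(\xi/(z-\xi))\ge-1/2$. So $\re GK\ge-1/2>\re(-1/\lambda)$ for $\lambda\in\Lambda$ and $|z|\ge1$, away from the poles. No pole is cancelled, and the protocol is therefore scale-free. One state is necessary by \eqref{local}, since $\rho_\ii=\ii/2$ is not real.

In contrast, the agent $G(z)=z(2z+1)/(z^3-1)$ has the same dimensions and needs exactly two states. Its residues are positive multiples of those in the proof of Theorem \ref{th-lb-d} for $h=3$, and that proof uses only their phases.

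\section{Conclusion}

For the two classes of agents introduced in \cite{lss}, we have found the exact worst-case order of a scale-free non-collaborative linear time-invariant protocol. It is $n-m-p+r$ under Assumption \ref{ass-c} with $r\ge1$, and $\Phi(n-\max\{m,p\})$ under Assumption \ref{ass-d}. Stable protocols attain both values, and allowing other protocols of the form \eqref{protocol} does not lower them. An individual agent may need fewer states than the worst case. We have not determined that number, nor the effect of a low order on the speed of synchronization.

\begin{thebibliography}{99}

\bibitem{ac} R. Agaev and P. Chebotarev. On the spectra of nonsymmetric Laplacian matrices. \emph{Linear Algebra Appl.}, 399:157--168, 2005.

\bibitem{bp} F. M. Brasch and J. B. Pearson. Pole placement using dynamic compensators. \emph{IEEE Trans. Automat. Control}, 15(1):34--43, 1970.

\bibitem{dd} N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

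\bibitem{forney} G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13(3):493--520, 1975.

\bibitem{jr} W. B. Jones and S. Ruscheweyh. Blaschke product interpolation and its application to the design of digital filters. \emph{Constr. Approx.}, 3:405--409, 1987.

\bibitem{kailath} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{lss} Z. Liu, A. Saberi, and A. A. Stoorvogel. Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems. arXiv:2306.01582, 2023.

\bibitem{passive} Z. Liu, M. Zhang, A. Saberi, and A. A. Stoorvogel. State synchronization of multi-agent systems via static or adaptive nonlinear dynamic protocols. \emph{Automatica}, 95:316--327, 2018.

\bibitem{luenberger} D. G. Luenberger. Observers for multivariable systems. \emph{IEEE Trans. Automat. Control}, 11(2):190--197, 1966.

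\bibitem{rogosinski} W. Rogosinski. \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. \emph{Math. Z.}, 35:93--121, 1932.

\bibitem{ss} A. Saberi and P. Sannuti. Squaring down by static and dynamic compensators. \emph{IEEE Trans. Automat. Control}, 33(4):358--365, 1988.

\bibitem{smith} M. C. Smith and K. P. Sondergeld. On the order of stable compensators. \emph{Automatica}, 22(1):127--129, 1986.

\bibitem{adaptive} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh. Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. \emph{Automatica}, 153:111046, 2023.

\bibitem{tuna-c} S. E. Tuna. Synchronizing continuous-time neutrally stable linear systems via partial-state coupling. arXiv:0801.3185, 2008.

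\bibitem{tuna-d} S. E. Tuna. Synchronizing discrete-time neutrally stable linear systems via partial-state coupling. arXiv:0801.2945, 2008.

\bibitem{wcq} D. Wang, W. Chen, and L. Qiu. Synchronization of diverse agents via phase analysis. arXiv:2211.04261, 2022.

\end{thebibliography}

\end{document}
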